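# STRONG CONVERGENCE WITH FIXED MEMORY FOR SPLIT EQUALITY VARIATIONAL INEQUALITIES WITH UPPER DEMICONTINUOUS SET-VALUED PSEUDOMONOTONE MAPPINGS IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an algorithm for two variational inequalities, posed in arbitrary real reflexive Banach spaces and coupled by an equation $Au=Bv$, where $A$ and $B$ are bounded linear operators into an arbitrary Banach space. The mappings may be set-valued. It suffices that they are pseudomonotone and upper demicontinuous with weakly compact convex values or, more generally, quasimonotone and subject to a local margin condition. The algorithm stores a fixed number of vectors and uses one arbitrary element of a mapping per evaluation. If the problem is solvable, the iterates converge strongly to the Bregman projection of a prescribed point onto the solution set (the Minty solution set in the general case). Otherwise a computed scalar sequence tends to infinity. We apply the result to continuous semistrictly quasiconvex functions and show that the margin condition cannot be deleted.

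*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15, 90C25.

*Key words and phrases.* Split equality variational inequality problem, set-valued mapping, pseudomonotone mapping, quasimonotone mapping, Bregman projection.

## 1. Introduction

Let $C$ be a nonempty, closed and convex subset of a real reflexive Banach space $E$, and let $G:C\rightrightarrows E^*$ have nonempty values. The mapping $G$ is *monotone* if $\langle g'-g,y-x\rangle\ge0$ for all $x,y\in C$, $g\in G(x)$ and $g'\in G(y)$. It is *pseudomonotone* if, for all such elements,
$$\langle g,y-x\rangle\ge0\ \Longrightarrow\ \langle g',y-x\rangle\ge0,$$
and *quasimonotone* if this conclusion is required only when $\langle g,y-x\rangle>0$. The solution set of the variational inequality and the set of its Minty solutions are
$$VI(C,G)=\{x\in C:\ \text{some } g\in G(x)\text{ satisfies }\langle g,y-x\rangle\ge0\text{ for all }y\in C\},$$
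$$M(C,G)=\{x\in C:\ \langle g,x-y\rangle\le0\text{ for all }y\in C,\ g\in G(y)\}.$$
The second set is always closed and convex. The two sets coincide for continuous pseudomonotone mappings, and in the more general cases (i) and (ii) of Lemma 2.4.

Given $G:C\rightrightarrows E_1^*$, $H:D\rightrightarrows E_2^*$ and bounded linear operators $A:E_1\to E_3$, $B:E_2\to E_3$, the split equality variational inequality problem asks for
$$u^*\in VI(C,G),\quad v^*\in VI(D,H)\quad\text{with}\quad Au^*=Bv^*.\tag{1}$$
It combines the split variational inequality problem of Censor, Gibali and Reich [6] with the coupling studied by Moudafi [14].

Results for a single pseudomonotone inequality cannot simply be applied in $E_1\times E_2$, because the product of two pseudomonotone mappings need not even be quasimonotone. For example, take $G(x)=H(x)=e^{-x}$ on $[-1,2]$ and compare the points $(0,0)$ and $(2,-1)$.

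Kwelegano, Boikanyo and Zegeye [13] obtained strong convergence for (1) in Hilbert spaces, for single-valued pseudomonotone mappings that are uniformly continuous and sequentially weakly continuous on bounded sets. Boikanyo and Zegeye [3] treated uniformly convex and uniformly smooth spaces. For later work on split problems with quasimonotone mappings in Hilbert spaces, see [16].

The closest result is that of Wega [19, Theorem 3.5]. It asserts strong convergence to a Bregman projection onto the solution set for single-valued continuous pseudomonotone mappings, although its proof appeals to uniform continuity after formula (82). All three spaces must be reflexive and must carry strongly convex functions that are bounded and uniformly Fréchet differentiable on bounded sets. This already excludes $\ell^p$ for $p>2$ (Example 5.1).

Less is known for set-valued mappings, even for a single inequality. Finite-dimensional methods under generalized monotonicity or a Minty condition are given in [5, 10, 12]. In Hilbert spaces, Bruck [4] and Díaz Millán [8] obtain strong convergence for maximal monotone mappings. The method of [8] needs an oracle that approximately maximizes the Minty gap over $C$. Bauschke, Chen and Wang [2] showed how to dispense with demiclosedness assumptions in Hilbert spaces, but their method retains every half-space that it generates.

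**Question.** Can (1) be solved by a strongly convergent method that stores a fixed number of vectors, in all reflexive spaces, when the mappings are set-valued, pseudomonotone and only upper demicontinuous?

Theorem 3.4 and Corollary 3.5 give an affirmative answer. They reach the conclusion of [19, Theorem 3.5] by a different algorithm and under weaker hypotheses:

1. The mappings may be set-valued and need not have continuous selections. Quasimonotone mappings are allowed under a local margin condition.
2. The spaces $E_1$, $E_2$ are arbitrary reflexive spaces, and $E_3$ is an arbitrary Banach space. Local uniform convexity and Gâteaux differentiability of the Bregman functions replace strong convexity and uniform Fréchet differentiability.
3. Solvability is not assumed. It is equivalent to the boundedness of a computed scalar sequence.

Several ingredients are classical. We accumulate affine functions as in Nesterov's dual averaging [15], return towards an anchor as in Halpern's method [11], and choose between two kinds of steps by a scalar test, as Polyak does in [17]. The coupling is handled by Lagrangian dual ascent with an Armijo test. The alternative in item 3 is modelled on the one in [2].

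The main new step is Lemma 3.2. It shows that our switching rule keeps the evaluation points close *in norm* to the Minty solution of the problem restricted to a sublevel set of the Bregman distance. Local information about $G$ near that one point then replaces both weak continuity and the storage of old half-spaces.

## 2. Preliminaries

In this section $E$, $C$ and $G$ are as in the first paragraph of the Introduction. For a convex function $F:E\to\mathbb R$, put
$$\Delta_F(x,y)=F(x)+F(y)-2F\Big(\frac{x+y}2\Big)\ge0 .$$

**Definition.** A convex function $F:E\to\mathbb R$ is *admissible* if it is

(i) bounded on bounded sets;

(ii) strongly coercive, that is, $F(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;

(iii) locally uniformly convex, that is, for each $x$, $\Delta_F(x,y_n)\to0$ implies $y_n\to x$.

An admissible function is strictly convex, weakly lower semicontinuous and Lipschitz on bounded sets. Adding a continuous affine function changes neither admissibility nor $\Delta_F$. In particular, if $f$ is admissible and Gâteaux differentiable, then the Bregman distance
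$$D_f(x,u)=f(x)-f(u)-\langle\nabla f(u),x-u\rangle$$
is admissible as a function of $x$. A sum $F_1(x_1)+F_2(x_2)$ of admissible functions is admissible on the product space.

*Remark 2.1.* By the renorming theorems of Troyanski and Asplund, every reflexive space has an equivalent norm that is locally uniformly rotund and Fréchet differentiable away from $0$ (see [7, Chapter VII]). Half the square of this norm is admissible and differentiable. The functions used in [19] are also admissible, since strong convexity with constant $\alpha$ gives $\Delta_f(x,y)\ge\frac\alpha4\|x-y\|^2$.

**Lemma 2.2.** *Let $F$ be admissible, and let $K\subset E$ be nonempty, closed and convex.*

(i) *If $x_n\rightharpoonup x$ and $\limsup F(x_n)\le F(x)$, then $x_n\to x$.*

(ii) *If $x_n\to x$, $\{y_n\}$ is bounded and $\Delta_F(x_n,y_n)\to0$, then $y_n\to x$.*

(iii) *$F$ has a unique minimizer $y$ on $K$, and $\Delta_F(x,y)\le F(x)-F(y)$ for all $x\in K$.*

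(iv) *The minimizer of $F+\xi$ on $K$ is a norm-to-norm continuous function of $\xi\in E^*$.*

*Proof.* (i) Weak lower semicontinuity gives $\liminf F((x+x_n)/2)\ge F(x)$, so $\Delta_F(x,x_n)\to0$.

(ii) Since $F$ is Lipschitz on bounded sets, $\Delta_F(x,y_n)-\Delta_F(x_n,y_n)\to0$.

(iii) Existence follows from coercivity and reflexivity. The inequality restates $F((x+y)/2)\ge F(y)$, and it implies uniqueness.

(iv) Let $\xi_n\to\xi$, and let $y_n$ and $y$ be the corresponding minimizers. The inequality $(F+\xi_n)(y_n)\le(F+\xi_n)(y)$ shows that $\{y_n\}$ is bounded. Together with (iii), it gives
$$\Delta_F(y,y_n)\le(F+\xi)(y_n)-(F+\xi)(y)\le\langle\xi-\xi_n,y_n-y\rangle\to0.\qquad\square$$

The following condition takes the place of continuity.

**Definition.** A point $x\in C$ *has a margin* if there are $c\in C$ and $\delta,\rho>0$ such that
$$\langle g,y-c\rangle>\delta\|g\|\quad\text{whenever } y\in C,\ \|y-x\|<\rho,\ g\in G(y).\tag{2}$$
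The mapping $G$ is *regular* if every point of $C\setminus M(C,G)$ has a margin.

*Remark 2.3.* Suppose that (2) holds, and let $w=x+t(c-x)$ with $t\in(0,1)$ small. Then
$$\langle g,x-w\rangle=\frac t{1-t}\langle g,w-c\rangle>0\quad\text{for all } g\in G(w).\tag{3}$$
Hence $x\notin M(C,G)$. Taking $y=x$ in (2) shows also that $x\notin VI(C,G)$.

We call $G$ *upper demicontinuous* if its values are convex and weakly compact and, for each $w\in E$, the function $y\mapsto\max_{g\in G(y)}\langle g,w\rangle$ is norm upper semicontinuous on $C$. Examples are single-valued norm-to-weak continuous mappings and subdifferentials of continuous convex functions.

**Lemma 2.4.** *The mapping $G$ is quasimonotone and regular in each of the following cases:*

(i) *$G$ is pseudomonotone and upper demicontinuous;*

(ii) *$G$ is the restriction of a continuous single-valued quasimonotone mapping on an open set containing $C$, and has no zero in $C$;*

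(iii) *$G$ is monotone and locally bounded on $C$.*

*In cases* (i) *and* (ii), $VI(C,G)=M(C,G)$.

*Proof.* Quasimonotonicity is clear in all three cases.

(i) If $y_n\to x$ in $C$ and $g_n\in G(y_n)$, then $\{\langle g_n,w\rangle\}$ is bounded above for every $w\in E$. By the uniform boundedness principle, $G$ is therefore locally bounded.

Let $x\in C\setminus VI(C,G)$. Since $G(x)$ is weakly compact and convex, the minimax theorem [18] gives
$$\inf_{c\in C}\max_{g\in G(x)}\langle g,c-x\rangle=\max_{g\in G(x)}\inf_{c\in C}\langle g,c-x\rangle<0.$$
Choose $c\in C$ and $\kappa>0$ with $\max_{g\in G(x)}\langle g,c-x\rangle<-2\kappa$. There is $R>0$ such that $\langle g,x-c\rangle>2\kappa$ and $\|g\|\le R$ for all $y\in C$ near $x$ and all $g\in G(y)$. On a smaller neighborhood,
$$\langle g,y-c\rangle>\kappa\ge(\kappa/R)\|g\|.$$
Thus $x$ has a margin, and Remark 2.3 yields $M(C,G)\subset VI(C,G)$. Pseudomonotonicity gives the opposite inclusion, and regularity follows.

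(ii) If $x\in C\setminus M(C,G)$, then $\langle Gc,x-c\rangle>0$ for some $c\in C$. By continuity, there is $\delta>0$ such that $\langle Gw,y-w\rangle>0$ for $\|w-c\|\le2\delta$ and $y\in C$ near $x$. Quasimonotonicity gives $\langle Gy,y-w\rangle\ge0$ for all these $w$. Hence
$$\langle Gy,y-c\rangle\ge2\delta\|Gy\|>\delta\|Gy\|.$$
So $G$ is regular, and $VI(C,G)\subset M(C,G)$ by Remark 2.3. Conversely, if $x\in M(C,G)$ and $y\in C$, then $\langle G(x+t(y-x)),y-x\rangle\ge0$ for $t\in(0,1)$. Letting $t\to0$ shows that $x\in VI(C,G)$.

(iii) If $x\in C\setminus M(C,G)$, choose $c\in C$ and $g'\in G(c)$ with $2\kappa:=\langle g',x-c\rangle>0$. For $y\in C$ near $x$ and $g\in G(y)$, we have $\langle g,y-c\rangle\ge\langle g',y-c\rangle>\kappa$. Local boundedness now gives (2). $\square$

The next proof adapts an argument of Aussel and Hadjisavvas [1].

**Lemma 2.5.** *Let $G$ be quasimonotone and regular, and let $K\subset C$ be nonempty, bounded, closed and convex. Then there is $q\in K$ with $\langle g,q-y\rangle\le0$ for all $y\in K$ and $g\in G(y)$.*

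*Proof.* For $y\in K$, the set
$$\Gamma(y)=\{x\in K:\langle g,x-y\rangle\le0\text{ for all }g\in G(y)\}$$
is weakly compact. By Fan's lemma [9], these sets have a common point provided that $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_i\Gamma(y_i)$ for all $y_1,\dots,y_m\in K$.

Suppose that a convex combination $x$ of the $y_i$ violates this inclusion. Then there are $g_i\in G(y_i)$ with $\langle g_i,x-y_i\rangle>0$ for all $i$. In particular, $x\notin M(C,G)$, so $x$ has a margin.

Every $w\in C$ near $x$ also satisfies $\langle g_i,w-y_i\rangle>0$ for all $i$. Hence $\langle g,w-y_i\rangle\ge0$ for $g\in G(w)$. Taking the convex combination gives $\langle g,w-x\rangle\ge0$, which contradicts (3). $\square$

## 3. Main results

From now on, $E_1$ and $E_2$ are real reflexive Banach spaces and $E_3$ is a real Banach space. The sets $C\subset E_1$ and $D\subset E_2$ are nonempty, closed and convex.

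**Assumption 1.**

- (A1) The functions $f_1:E_1\to\mathbb R$ and $f_2:E_2\to\mathbb R$ are admissible and Gâteaux differentiable.
- (A2) The mappings $G:C\rightrightarrows E_1^*$ and $H:D\rightrightarrows E_2^*$ have nonempty values and are quasimonotone and regular.
- (A3) The operators $A:E_1\to E_3$ and $B:E_2\to E_3$ are bounded and linear.

**Assumption 2.**

- (B1) The sequence $\{\varepsilon_k\}\subset(0,1]$ tends to $0$.
- (B2) The mapping $J:E_3\to E_3^*$ is continuous and bounded on bounded sets, and $\langle Jw,w\rangle\ge\alpha\|w\|^2$ for some $\alpha>0$ and all $w\in E_3$.

In the setting of [19] one may take $J=\nabla f_3-\nabla f_3(0)$, and in a Hilbert space $J=I$. In fact, (B2) places no restriction on $E_3$. The open sets $\{w:\langle w^*,w\rangle>\|w\|/2\}$, with $\|w^*\|=1$, cover $E_3\setminus\{0\}$. A subordinate partition of unity gives a continuous mapping $J_0$ on this set with $\|J_0w\|\le1$ and $\langle J_0w,w\rangle\ge\|w\|/2$. Then $Jw=\|w\|J_0w$, with $J0=0$, satisfies (B2).

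Fix $(u,v)\in E_1\times E_2$. For $z=(x,y)\in E_1\times E_2$, write
$$\Phi(z)=D_{f_1}(x,u)+D_{f_2}(y,v),\qquad Lz=Ax-By,$$
and set
$$M=M(C,G)\times M(D,H),\qquad\Omega=\{z\in M:Lz=0\}.$$
If $\Omega\neq\emptyset$, the minimizer of $\Phi$ on $\Omega$ is the Bregman projection $P^f_\Omega(u,v)$.

The algorithm calls the following procedure, which acts on one space at a time. Here $F$ is admissible. For a continuous affine function $\ell$, we denote by $y(\ell)$ the minimizer of $F+\ell$ on $C$.

---

**Procedure $\mathcal S(C,G,F,\varepsilon)$**, where $0<\varepsilon\le1$. Start with $n=0$, $\ell_0=0$ and $t_0=0$.

**Step 1.** Put $y_n=y(\ell_n)$ and $\varphi_n=F(y_n)+\ell_n(y_n)$. If $t_n\ge\varepsilon^{-2}$, stop and return $(y_n,\varphi_n)$.

**Step 2.** If $\ell_n(y_n)<-\varepsilon$, put $m_n=-\ell_n$ (an *anchoring step*). Otherwise take any $g_n\in G(y_n)$ and put
$$m_n(x)=\frac{\langle g_n,x-y_n\rangle}{\|g_n\|},$$
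with $m_n=0$ if $g_n=0$ (a *cutting step*).

**Step 3.** Let $s_n$ be the largest $s\in\{1,\frac12,\frac14,\dots\}$ such that
$$m_n\big(y(\ell_n+sm_n)\big)\ge m_n(y_n)-\varepsilon^3.\tag{4}$$
Put $\ell_{n+1}=\ell_n+s_nm_n$ and $t_{n+1}=t_n+s_n$. Increase $n$ by one and go to Step 1.

---

For $\eta\in E_3^*$, let $\mathcal T_\varepsilon(\eta)$ denote the result $(z,\beta)$ of running
$$\mathcal S\big(C,G,D_{f_1}(\cdot,u)+A^*\eta,\varepsilon\big)\quad\text{and}\quad\mathcal S\big(D,H,D_{f_2}(\cdot,v)-B^*\eta,\varepsilon\big).$$
Here $z$ is the pair of returned points and $\beta$ is the sum of the returned values. The result may depend on the elements chosen in Step 2. All statements below hold for every such choice.

---

**Algorithm 1.** Put $\mu_0=-\infty$. For $k=1,2,\dots$, perform the following round.

**Step 1.** Put $\eta_0=0$, $\tau_0=1$ and $(z_0,\beta_0)=\mathcal T_{\varepsilon_k}(0)$.

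**Step 2.** For $j=0,\dots,k-1$, compute
$$r_j=Lz_j,\qquad a_j=\max\{0,-\langle\eta_j,r_j\rangle\},$$
$$e_j=\frac{Jr_j}{1+\|Jr_j\|}-\min\{1,a_j\}\,\eta_j,\qquad\gamma_j=\langle e_j,r_j\rangle,$$
$$\eta_j'=\eta_j+\tau_je_j,\qquad(z_j',\beta_j')=\mathcal T_{\varepsilon_k}(\eta_j').$$

- If $\beta_j'\ge\beta_j+\tau_j\gamma_j/2$, *accept*: put $(\eta_{j+1},z_{j+1},\beta_{j+1},\tau_{j+1})=(\eta_j',z_j',\beta_j',\tau_j)$.
- Otherwise *reject*: put $(\eta_{j+1},z_{j+1},\beta_{j+1},\tau_{j+1})=(\eta_j,z_j,\beta_j,\tau_j/2)$.

**Step 3.** If $\beta_k>\mu_{k-1}$, put $(u_k,v_k)=z_k$ and $\mu_k=\beta_k$. Otherwise put $(u_k,v_k)=(u_{k-1},v_{k-1})$ and $\mu_k=\mu_{k-1}$.

---

An affine function is stored as one functional and one scalar, and all variables can be overwritten. Hence the number of stored vectors is bounded by an absolute constant. The test (4) requires no further evaluation of $G$.

If $f_1$ is a Legendre function and $\zeta$ is the linear part of $\ell$, then in the first space
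$$y(\ell)=P_C^{f_1}\nabla f_1^*(\nabla f_1u-A^*\eta-\zeta),$$
and similarly in the second. Thus the only subproblems are Bregman projections onto $C$ and $D$.

We first analyze the procedure, with $G$ as in (A2). Let $\sigma_n$ be the sum of the $s_i$ over the anchoring steps $i<n$. The rule in Step 2 of the procedure gives
$$F(y_n)\le\varphi_n+\varepsilon\quad\text{at every cutting step } n.\tag{5}$$

**Lemma 3.1.** *The procedure is well defined and stops at a finite index $N$, with $\varepsilon^{-2}\le t_N\le2\varepsilon^{-2}$. For $0\le i\le n\le N$,*
$$\varphi_n\ge\varphi_i+\varepsilon(\sigma_n-\sigma_i)-2\varepsilon.\tag{6}$$
*If $x\in C$ satisfies $\langle g_i,x-y_i\rangle\le0$ for all cutting steps $i<n$, then*
$$\Delta_F(x,y_n)\le F(x)-\varphi_n.\tag{7}$$

*Proof.* By Lemma 2.2(iv), inequality (4) holds for all small $s$, so $s_n$ exists.

Suppose that the procedure never stops. Then $\sum s_n\le\varepsilon^{-2}$. The linear part of $\ell_n$ has norm at most $t_n$, so the linear part of $m_n$ has norm at most $\varepsilon^{-2}$. Consequently, the linear parts of $\ell_n$ and of $\ell_n+2s_nm_n$ converge in norm to the same limit. By Lemma 2.2(iv),
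$$y(\ell_n+2s_nm_n)-y_n\to0.$$
For large $n$, the number $2s_n$ is therefore at most $1$ and satisfies (4). This contradicts the choice of $s_n$. So $N$ is finite, and $t_N\le\varepsilon^{-2}+1\le2\varepsilon^{-2}$.

By the minimality of $y_n$ and by (4),
$$\varphi_{n+1}=(F+\ell_n)(y_{n+1})+s_nm_n(y_{n+1})\ge\varphi_n+s_nm_n(y_n)-s_n\varepsilon^3.$$
Here $m_n(y_n)>\varepsilon$ at an anchoring step and $m_n(y_n)=0$ at a cutting step. Summing and using $\varepsilon^3t_N\le2\varepsilon$ gives (6).

An anchoring step multiplies $\ell_n$ by $1-s_n\ge0$. Hence $\ell_n$ is a nonnegative combination of the functions $m_i$ from the earlier cutting steps. For $x$ as in the statement, this gives $\ell_n(x)\le0$. Now (7) follows from Lemma 2.2(iii) applied to $F+\ell_n$. $\square$

For the next two lemmas, fix an admissible $F$ on $E_1$, a sequence $\xi_k\to0$ in $E_1^*$ and a sequence $\{\varepsilon_k\}$ satisfying (B1). Put
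$$F_k=F+\xi_k,\qquad F_*=\inf_{M(C,G)}F,$$
where $\inf\emptyset=+\infty$. By *run $k$* we mean a run of $\mathcal S(C,G,F_k,\varepsilon_k)$, and we suppress the dependence of its variables on $k$. By strong coercivity, for each real $r$ the sets $\{F_k\le r\}$ lie in a common bounded set.

**Lemma 3.2.** *Let $\min_CF\le d<F_*$. There are $c\in C$ and $\delta,\theta>0$ such that, for all large $k$, every cutting step $n$ of run $k$ with $|\varphi_n-d|\le\theta$ satisfies $m_n(c)\le-\delta$.*

*Proof.* Let $Z$ be the set of all $q\in C$ such that $F(q)\le d$ and
$$\langle g,q-w\rangle\le0\quad\text{whenever } w\in C,\ F(w)<d,\ g\in G(w).$$
The set $Z$ is convex. It is nonempty by Lemma 2.5 applied to $C\cap\{F\le d\}$. Since $d<F_*$, it does not meet $M(C,G)$, so each of its points has a margin.

If some $q\in Z$ had $F(q)<d$, then (3) would provide $w\in C$ with $F(w)<d$ and $\langle g,q-w\rangle>0$ for $g\in G(w)$. This is impossible, so $F=d$ on $Z$. By strict convexity, $Z$ consists of a single point $q$. Let $c,\delta,\rho$ be as in (2) for $x=q$.

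A cutting step with $\|y_n-q\|<\rho$ satisfies $m_n(c)\le-\delta$. Therefore, if no suitable $\theta$ exists, there are a subsequence of runs and cutting steps $n=n(k)$ such that
$$\varphi_{n(k)}\to d,\qquad\|y_{n(k)}-q\|\ge\rho.\tag{8}$$
Along this subsequence, define
$$K_k=\{x\in C:F_k(x)\le\varphi_{n(k)}+3\varepsilon_k\}.$$
These closed convex sets lie in a common bounded set. By (5) and (6), $K_k$ contains $y_i$ for every cutting step $i\le n(k)$. Let $q_k\in K_k$ be given by Lemma 2.5. Then (7) applies to $x=q_k$ and yields
$$\Delta_F(q_k,y_{n(k)})\le F_k(q_k)-\varphi_{n(k)}\le3\varepsilon_k.\tag{9}$$

We have $\limsup F(q_k)\le d$. Moreover, each $w\in C$ with $F(w)<d$ lies in $K_k$ for large $k$. It follows that every weak cluster point of $\{q_k\}$ belongs to $Z$, so $q_k\rightharpoonup q$. Since $F(q)=d$, Lemma 2.2(i) gives $q_k\to q$. By (9) and Lemma 2.2(ii), $y_{n(k)}\to q$. This contradicts (8). $\square$

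**Lemma 3.3.** *Let $(\bar y_k,\bar\varphi_k)$ be the output of run $k$. Then $\bar\varphi_k\to F_*$. If $M(C,G)\ne\emptyset$, then $\bar y_k$ converges strongly to the minimizer of $F$ on $M(C,G)$.*

*Proof.* Call a real number $r$ *quick* if, for all large $k$, run $k$ has an index $n$ with $\varphi_n\ge r$, and the first such index satisfies $\varepsilon_k^2t_n\to0$ as $k\to\infty$. Any number below a quick number is quick. Since $\varphi_0=\min_CF_k\to\min_CF$, every $r<\min_CF$ is quick.

Let $d$ be the supremum of the quick numbers. We claim that $d\ge F_*$. Suppose not, and take $c,\delta,\theta$ from Lemma 3.2.

For large $k$, let $a$ be the first index of run $k$ with $\varphi_a\ge d-\theta/2$. Let $b$ be the first index with $\varphi_b\ge d+\theta$, and put $b=N$ if there is none. Then $a\le b$ and $\varepsilon_k^2t_a\to0$. Once $2\varepsilon_k\le\theta/2$, inequality (6) gives $|\varphi_n-d|\le\theta$ for $a\le n<b$. Thus, for large $k$,
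$$m_n(c)\le-\delta\quad\text{at all cutting steps with } a\le n<b.\tag{10}$$

There is also a constant $R>0$, independent of $k$, such that
$$\sigma_b\le R/\varepsilon_k,\qquad\ell_n(c)\ge-R\quad(n\le b),\qquad m_n(c)\le R\quad(n<b).\tag{11}$$
We check these bounds in order.

- The first is trivial if $b=0$. If $b\ge1$, then (6) gives $\varepsilon_k\sigma_{b-1}\le d+\theta-\varphi_0+2$, and $\sigma_b\le\sigma_{b-1}+1$.
- By the minimality of $y_n$ and by (6), $\ell_n(c)\ge\varphi_n-F_k(c)\ge\varphi_0-2-F_k(c)$.
- At an anchoring step, $m_n(c)=-\ell_n(c)$. At a cutting step $n<b$, we have $m_n(c)\le\|c-y_n\|$, and $F_k(y_n)\le d+\theta+1$ by (5).

The sum of the $s_n$ over the cutting steps with $a\le n<b$ is at least $t_b-t_a-\sigma_b$. Hence (10) and (11) imply
$$-R\le\ell_b(c)=\sum_{n<b}s_nm_n(c)\le R(t_a+\sigma_b)-\delta(t_b-t_a-\sigma_b).$$
Therefore
$$\delta\,\varepsilon_k^2t_b\le R\varepsilon_k^2+(R+\delta)\big(\varepsilon_k^2t_a+R\varepsilon_k\big)\to0.$$
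Since $\varepsilon_k^2t_N\ge1$, we have $b<N$ for large $k$, and so $\varphi_b\ge d+\theta$. Thus $d+\theta$ is quick. This contradiction proves the claim.

Every $r<F_*$ is now quick, and (6) gives $\bar\varphi_k\ge r-2\varepsilon_k$ for large $k$. Hence $\liminf\bar\varphi_k\ge F_*$, which finishes the proof when $M(C,G)=\emptyset$.

Otherwise, let $x^*$ minimize $F$ on $M(C,G)$. By (7),
$$0\le\Delta_F(x^*,\bar y_k)\le F_k(x^*)-\bar\varphi_k.$$
Since $F_k(x^*)\to F_*$, we obtain $\bar\varphi_k\to F_*$ and $\bar y_k\to x^*$. $\square$

**Theorem 3.4.** *Suppose that* (A1)–(A3), (B1) *and* (B2) *hold. Then each round of Algorithm 1 is finite, the sequence $\{\mu_k\}$ is nondecreasing, and*
$$\lim_{k\to\infty}\mu_k=\inf_\Omega\Phi.$$
*In particular, $\Omega=\emptyset$ if and only if $\mu_k\to+\infty$. If $\Omega\ne\emptyset$, then $\{(u_k,v_k)\}$ converges strongly to $p=P_\Omega^f(u,v)$, and*
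$$\Delta_\Phi\big(p,(u_k,v_k)\big)\le\Phi(p)-\mu_k.\tag{12}$$

*Proof.* Each round is finite by Lemma 3.1, and $\{\mu_k\}$ is nondecreasing by construction. Moreover,
$$\gamma_j=\frac{\langle Jr_j,r_j\rangle}{1+\|Jr_j\|}+a_j\min\{1,a_j\}\ge0.\tag{13}$$
Thus $\beta_0\le\dots\le\beta_k\le\mu_k$ in round $k$.

Suppose that $\Omega\neq\emptyset$, and let $(z,\beta)=\mathcal T_\varepsilon(\eta)$. Applying (7) in both spaces and adding, we get
$$\Delta_\Phi(p,z)\le\Phi(p)+\langle\eta,Lp\rangle-\beta=\Phi(p)-\beta.$$
This proves (12), and in particular $\mu_k\le\Phi(p)$. Whether or not $\Omega$ is empty, all the assertions will therefore follow once we show that $\mu:=\lim\mu_k\ge\inf_\Omega\Phi$. Assume, to the contrary, that
$$\mu<\inf_\Omega\Phi.\tag{14}$$

By Lemma 3.3, the initial values $\beta_0$ of the rounds tend to $\inf_M\Phi$. They are at most $\mu<\infty$, so $M\neq\emptyset$. For $\eta\in E_3^*$, define
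$$Q(\eta)=\min_{z\in M}\{\Phi(z)+\langle\eta,Lz\rangle\},$$
and let $z(\eta)$ be the minimizer. By Lemma 2.2(iv), $z(\cdot)$ is continuous. Lemma 3.3, applied in each space, shows that along any subsequence of indices $k$,
$$\eta^k\to\eta\quad\Longrightarrow\quad\mathcal T_{\varepsilon_k}(\eta^k)\to\big(z(\eta),Q(\eta)\big).\tag{15}$$

By a diagonal argument, choose a subsequence of rounds along which, for every fixed $j$, the decision at index $j$ is eventually constant. Call $j$ accepted or rejected according to this eventual decision.

For each fixed $j$, all variables with index $j$ converge in norm along this subsequence. Indeed, $(\eta_0,z_0,\beta_0,\tau_0)$ converges by (15). If $(\eta_j,z_j,\beta_j,\tau_j)$ converges, then $r_j,a_j,e_j,\gamma_j,\eta_j'$ converge by continuity, and $(z_j',\beta_j')$ converges by (15). Since the decision is eventually constant, the next quadruple converges as well.

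For the rest of the proof, the same letters denote these limits. They obey the formulas of Step 2, the updates for accepted and rejected indices, and (13). By (15),
$$z_j=z(\eta_j),\qquad\beta_j=Q(\eta_j)\le\mu,\qquad\beta_j'=Q(\eta_j').$$
Passing to the limit in the acceptance test gives
$$Q(\eta_j')\ge Q(\eta_j)+\tfrac12\tau_j\gamma_j\quad\text{if } j\text{ is accepted},\tag{16}$$
$$Q(\eta_j')\le Q(\eta_j)+\tfrac12\tau_j\gamma_j\quad\text{if } j\text{ is rejected}.\tag{17}$$
We distinguish two cases.

**Case 1.** Suppose that $\gamma_j\to0$ along a subsequence. Along it, (13) gives $a_j\to0$, and
$$\Phi(z_j)=Q(\eta_j)-\langle\eta_j,r_j\rangle\le\mu+a_j.$$
Hence $z_j$, $r_j$ and $Jr_j$ are bounded along this subsequence. By (13) and (B2), $Lz_j=r_j\to0$ along it. Any weak cluster point $\bar z$ of these $z_j$ lies in $M$ and satisfies $L\bar z=0$ and $\Phi(\bar z)\le\mu$. This contradicts (14).

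**Case 2.** Suppose that $\gamma_j\ge\gamma>0$ for all large $j$. The sequence $\{Q(\eta_j)\}$ is nondecreasing and bounded above, so (16) yields
$$\sum_{j\text{ accepted}}\tau_j<\infty.\tag{18}$$
The step $\tau_j$ changes only at a rejection, where it is halved. Thus infinitely many indices are rejected, and $\tau_j\to0$.

At an accepted index, $\|\eta_{j+1}\|\le\|\eta_j\|+\tau_j$, because $0\le\tau_j\min\{1,a_j\}\le1$. By (18), $\{\eta_j\}$ is bounded, and hence so is $\{e_j\}$. Using (18) again, we see that $\eta_j$ converges in norm. The sequence $\eta_j'$ has the same limit, so $z(\eta_j')-z(\eta_j)\to0$. Consequently,
$$
\begin{aligned}
Q(\eta_j')&=\Phi(z(\eta_j'))+\langle\eta_j,Lz(\eta_j')\rangle+\tau_j\langle e_j,Lz(\eta_j')\rangle\\
&\ge Q(\eta_j)+\tau_j\big(\gamma_j-o(1)\big).
\end{aligned}
$$
For large rejected $j$, this contradicts (17).

Both cases are impossible, so (14) is false. $\square$

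Combining the theorem with Lemma 2.4 gives the following result for problem (1).

**Corollary 3.5.** *Suppose that* (A1), (A3), (B1) *and* (B2) *hold. Let each of $G$ and $H$ either be pseudomonotone and upper demicontinuous with nonempty values, or be as in Lemma* 2.4(ii). *If problem* (1) *has a solution, then $\{(u_k,v_k)\}$ converges strongly to the Bregman projection of $(u,v)$ onto its solution set. Otherwise $\mu_k\to+\infty$.*

Every problem satisfying the hypotheses of [19, Theorem 3.5] is covered by this corollary. The following choices give its usual special cases:

- $E_2=E_3$ and $B=I$ give the split variational inequality problem;
- $C=E_1$ and $D=E_2$ give the split equality zero point problem;
- $E_1=E_2=E_3$ and $A=B=I$ give the common solution problem.

For monotone mappings, Lemma 2.4(iii) removes every continuity assumption.

**Corollary 3.6.** *Suppose that* (A1), (A3), (B1) *and* (B2) *hold, and that $G$ and $H$ are monotone and locally bounded with nonempty values. If the set $\Omega$ of coupled Minty solutions is nonempty, then $(u_k,v_k)\to P_\Omega^f(u,v)$.*

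*Remark 3.7.* The proof of Theorem 3.4 does not use the fact that the product has exactly two factors. It applies unchanged to finitely many inequalities coupled by $\sum_iA_ix_i=0$, with bounded linear $A_i$.

*Remark 3.8.* If $F$ is strongly convex with constant $\alpha_0$, as in [19], then $y(\ell)$ is a $1/\alpha_0$-Lipschitz function of the linear part of $\ell$. The linear part of $m_n$ has norm at most $\varepsilon^{-2}$, so the constant step $s_n=\min\{1,\alpha_0\varepsilon^7\}$ satisfies (4). The maximality of $s_n$ was used only to prove termination. In this case the search in Step 3 of the procedure can therefore be omitted.

## 4. Application to quasiconvex minimization problem

We now consider the problem of finding
$$u^*\in\operatorname*{argmin}_Ch_1,\quad v^*\in\operatorname*{argmin}_Dh_2\quad\text{with}\quad Au^*=Bv^*.\tag{19}$$
In [19, Theorem 4.1], the functions are convex with continuous gradients and the feasible sets are the whole spaces. We need neither convexity nor differentiability.

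A function $h:E\to\mathbb R$ is *semistrictly quasiconvex* if its sublevel sets are convex and $h(x)<h(y)$ implies $h(w)<h(y)$ for every $w$ strictly between $x$ and $y$. Put
$$N_h(y)=\{g\in E^*:\langle g,x-y\rangle\le0\text{ whenever }h(x)\le h(y)\}.$$
Define $G_h(y)=N_h(y)$ if $y$ minimizes $h$ on $E$, and $G_h(y)=N_h(y)\setminus\{0\}$ otherwise. If $h$ is convex, then $\partial h(y)\subset G_h(y)$, so any subgradient may be used in the algorithm.

**Theorem 4.1.** *Suppose that* (A1), (A3), (B1) *and* (B2) *hold. Let $h_i:E_i\to\mathbb R$, $i=1,2$, be continuous and semistrictly quasiconvex, and run Algorithm 1 with $G=G_{h_1}$ and $H=G_{h_2}$. If problem* (19) *is solvable, then $\{(u_k,v_k)\}$ converges strongly to the Bregman projection of $(u,v)$ onto its solution set. Otherwise $\mu_k\to+\infty$.*

*Proof.* Write $h=h_1$. We first show that $G_h$ has nonempty values. At a global minimizer it contains $0$. Otherwise choose $x$ with $h(x)<h(y)$. The closed convex set $S=\{h\le h(y)\}$ has $x$ as an interior point.

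If $y$ were also interior, it would lie strictly between $x$ and some $y'\in S$. This contradicts quasiconvexity if $h(y')<h(y)$, and semistrictness if $h(y')=h(y)$. So $y$ is a boundary point, and $S$ has a nonzero supporting functional at $y$.

If $g\in G_h(x)$ and $\langle g,y-x\rangle>0$, then $h(y)>h(x)$. Hence $\langle g',y-x\rangle\ge0$ for all $g'\in G_h(y)$, and $G_h$ is quasimonotone.

By definition, $\operatorname{argmin}_Ch\subset M(C,G_h)$. If $x\in C$ is not a minimizer on $C$, choose $c\in C$ with $h(c)<h(x)$. By continuity, there is $\delta>0$ such that $h(w)<h(y)$ for $\|w-c\|\le2\delta$ and $y$ near $x$. For such $y$, every $g\in G_h(y)$ is nonzero and satisfies $\langle g,y-c\rangle\ge2\delta\|g\|$. So $x$ has a margin. By Remark 2.3, $M(C,G_h)=\operatorname{argmin}_Ch$, and $G_h$ is regular.

The same argument applies to $h_2$, and Theorem 3.4 completes the proof. $\square$

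## 5. Examples

The first example lies outside the scope of [19], because of both the spaces and the mappings.

**Example 5.1.** Let $E_1=E_2=\ell^p$ with $2<p<\infty$, and let $C=D$ be the positive cone, which has empty interior. For fixed $a,b\in C$, define
$$G(x)=(2+\sin\|x\|_p^2)\,\partial\|\cdot-a\|_\infty(x),\qquad H(y)=e^{-\|y\|_p}\,\partial\|\cdot-b\|_\infty(y).$$
These mappings are not single-valued. They are positive continuous multiples of subdifferentials of continuous convex functions, so they are pseudomonotone and upper demicontinuous. Corollary 3.5 applies with $f_1=f_2=\frac12\|\cdot\|_p^2$ and any bounded linear $A$ and $B$.

On the other hand, no function $f$ on $\ell^p$ is both strongly convex and bounded on bounded sets. Strong convexity with constant $\alpha_0$ gives
$$\tfrac12\big(f(x+w)+f(x-w)\big)\ge f(x)+\tfrac{\alpha_0}2\|w\|_p^2.$$
Applying this one coordinate at a time, we find that the average of $f$ over the unit vectors $n^{-1/p}(\pm1,\dots,\pm1,0,\dots)$ with $n$ nonzero entries is at least $f(0)+\frac{\alpha_0}2n^{1-2/p}$. This tends to infinity.

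The second example shows that regularity cannot be deleted from (A2), whichever deterministic algorithm is used.

**Example 5.2.** For $a,b\in\mathbb R$, define $G_{a,b}$ on $C=\mathbb R^2$ by
$$G_{a,b}(y)=\begin{cases}(0,\operatorname{sign}(y_2-a)),&y_2\ne a,\\(\operatorname{sign}(y_1-b),0),&y_2=a,\end{cases}$$
where $\operatorname{sign}0=0$. This bounded mapping is pseudomonotone, as the following three cases show.

- If $x_2\neq a$ and $\langle G_{a,b}(x),y-x\rangle\ge0$, then $G_{a,b}(y)=G_{a,b}(x)$.
- If $x_2=a\neq y_2$, then $\langle G_{a,b}(y),y-x\rangle=|y_2-a|$.
- On the line $y_2=a$, the mapping is monotone.

Moreover, $VI(C,G_{a,b})=M(C,G_{a,b})=\{(b,a)\}$.

Consider a deterministic method that learns about the mapping only through finitely many evaluations per iteration. Choose nested nondegenerate compact intervals $I_n$ successively, so that $I_n$ avoids the second coordinate of the $n$th evaluation point. Answer that evaluation with $(0,1)$ or $(0,-1)$, according to whether this coordinate lies above or below $I_n$.

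For $a\in\bigcap_nI_n$, these answers are correct for $G_{a,b}$, whatever the value of $b$. The method therefore produces the same sequence for every $b$, and it converges to the solution for at most one of them.

## 6. Conclusion

For bounded linear couplings and upper demicontinuous set-valued pseudomonotone mappings, a solvable split equality variational inequality problem can be solved with strong convergence and fixed memory in all reflexive spaces. The same holds for the Minty solutions of regular quasimonotone mappings. This enlarges the class of problems treated in [3, 13, 19], and it covers nonsmooth convex and continuous semistrictly quasiconvex minimization. The price is that the rounds of the algorithm become longer as $\varepsilon_k$ decreases. We claim no rate of convergence and no numerical advantage on problems to which the earlier methods apply.
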